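# Deep points with zero simplicial similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial similarity of two points is the probability that a random simplex contains both. We study how deep the points must be, with respect to an absolutely continuous distribution, for this probability to be positive. In the plane, halfspace depths above 1/4 are enough, and this value is optimal. We show that no constant below the maximal depth 1/2 works in all dimensions. For large $d$, there are a centrally symmetric smooth density in $\mathbb{R}^d$ and two points with zero similarity whose halfspace depths are at least $1/2-(1+o(1))/(4\log^* d)$, where $\log^*$ is the iterated logarithm. Next, we prove that depths above $1/2-1/(7d^2)$ always give positive similarity. Finally, we consider the dissimilarity used in hierarchical clustering, for distributions that are axially symmetric about the line through the two points. In this class, $1/(4\log^* d)$ is asymptotically the exact deficit of depth at which its worst value ceases to be $O(d)$.

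*Keywords:* Statistical depth; Simplicial similarity; Carathéodory's theorem; Hierarchical clustering.

## 1 INTRODUCTION

Depth functions rank the points of a multivariate space from the center of a distribution outwards. Two classical examples are the halfspace depth of Tukey (1975) and the simplicial depth of Liu (1990). Carathéodory's theorem links them: a point of positive halfspace depth lies in the convex hull of a large sample, hence in a sample simplex, and so its simplicial depth is positive too.

In López and Romo (2010), simplicial depth is extended to pairs of points by requiring the random simplex to contain both. The resulting similarity is shown to be continuous and consistently estimable, and it is bounded above by the simplicial depth of either point. For clustering, it is scaled and its logarithm is taken. This step needs the similarity to be positive, so it is natural to look for a bound in the other direction. It is observed in that paper that the similarity vanishes outside the convex hull of the data. Can it also vanish between two very central points?

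It can. The halfspace depth with respect to an absolutely continuous distribution never exceeds 1/2. For large $d$, we construct a centrally symmetric smooth density in $\mathbb{R}^d$ and two points of halfspace depth at least

$$\frac12-\frac{1+o(1)}{4\log^* d}$$

that lie in no common simplex with vertices in the support (Theorem 9). Here $\log^* d$ is the number of times the natural logarithm must be applied to $d$ to reach a value at most 1. Thus Carathéodory's theorem has no two-point version, valid in all dimensions, under any fixed depth bound below 1/2.

The iterated logarithm is the true order in a related problem. For axially symmetric distributions, the expression above, including the constant 4, is the sharp threshold for the dissimilarity of López and Romo to be $O(d)$ in the worst case (Theorem 13).

Section 2 recalls the definitions and the earlier results. Section 3 introduces the depth threshold and gives two elementary examples. Section 4 contains the main construction and an upper bound for the threshold. Section 5 deals with the dissimilarity used in clustering, and Section 6 states what remains open.

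## 2 Statistical depth and similarity

Let $X_1,X_2,\ldots$ be independent with distribution $F$ in $\mathbb{R}^d$, $d\ge2$, and let $S[\cdot]$ denote the convex hull. We use the following functions.

1. Halfspace depth: $HD(x;F)=\inf_{\|u\|=1}Pr(u'(X_1-x)\ge0)$. The same infimum with strict inequality is denoted by $HD^\circ(x;F)$. The two agree if $F$ is absolutely continuous.

2. Simplicial depth: $SD(x;F)=Pr(x\in S[X_1,\ldots,X_{d+1}])$.

3. Simplicial similarity and dissimilarity (López and Romo (2010)):
$$SS(x,y;F)=Pr(x,y\in S[X_1,\ldots,X_{d+1}]),\qquad \delta(x,y;F)=-\log\frac{SS(x,y;F)}{\sqrt{SD(x;F)\,SD(y;F)}}.$$

For one point, the relation between the two depths is well understood. If $F$ is absolutely continuous, then

$$HD(x;F)^d\le SD(x;F)\le 2^{-d}.\tag{1}$$

The upper bound, valid in every dimension, is in Wagner and Welzl (2001). In Wagner (2003) it is proved that a point of halfspace depth $\alpha$ with respect to $n$ points in general position lies in a proportion at least $(d+1)\alpha^d-2d\alpha^{d+1}-O(1/n)$ of their simplices. Applying this to a growing sample and using $\alpha\le1/2$ gives the lower bound in (1). Wagner's estimate is shown to be optimal in Bukh, Matoušek and Nivasch (2010, Theorems 1.4 and 1.5). Other one-point results driven by halfspace depth are found in Fabila-Monroy and Huemer (2017) and Hayakawa, Lyons and Oberhauser (2023).

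For two points, the closest work we know is Barba, Lochau, Pilz and Schnider (2019). It studies the maximum and the computation of the number of planar triangles containing at least one of the points. We are not aware of earlier results on the depth that forces a common simplex.

We also need a standard bound for the empirical distribution $F_n$ of any $F$ (Vershynin (2018), Section 8.3). With an absolute constant $C_0$,

$$E\sup_{H\text{ halfspace}}|F_n(H)-F(H)|\le C_0\sqrt{d/n}.\tag{2}$$

## 3 The depth threshold

**Definition 1** *The depth threshold $\alpha_d$ is the supremum of $\min\{HD(x;F),HD(y;F)\}$ over all absolutely continuous distributions $F$ in $\mathbb{R}^d$ and all points $x,y$ with $SS(x,y;F)=0$.*

Put $m=d-1$. By affine invariance, two distinct points can be taken to be $x=(0,-1)$ and $y=(0,1)$ in $\mathbb{R}^m\times\mathbb{R}$, and we do so from now on. The line through them is called the *axis*. Given $w\in\mathbb{R}^m$ and an interval $[l,h]$ with $l<h$, let

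$$p(w,l,h)=\left(\frac{2w}{h-l},\frac{h+l}{h-l}\right).$$

Every point off the axis has a unique such representation with a prescribed positive value of $\|w\|$. For $p=p(w,l,h)$ we have

$$p-x=\frac{2}{h-l}(w,h),\qquad p-y=\frac{2}{h-l}(w,l),\qquad -p=p(-w,-h,-l).\tag{3}$$

So the depth of $x$ depends only on the law of $(w,h)$, and the depth of $y$ only on the law of $(w,l)$.

**Lemma 2** *The convex hull of the points $p_i=p(w_i,l_i,h_i)$, $1\le i\le N$, contains $x$ and $y$ if and only if there are nonzero vectors $\lambda,\mu\in[0,\infty)^N$ such that*

$$\sum_i\lambda_iw_i=\sum_i\mu_iw_i=0,\qquad \sum_i\lambda_ih_i\le0\le\sum_i\mu_il_i.$$

**Proof.** By (3), $\sum_i\lambda_i(h_i-l_i)(p_i-x)=2\sum_i\lambda_i(w_i,h_i)$. Hence $\lambda$ exists exactly when the hull meets the axis at or below $x$. Likewise, $\mu$ exists exactly when it meets the axis at or above $y$. The claim follows by convexity. ■

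The next lemma turns singular examples into smooth ones.

**Lemma 3** *Let $X$ have distribution $F$, let $Y$ be independent of $X$ with a density, and let $F^\sigma$ be the law of $X+\sigma Y$. As $\sigma\to0$:*

*(i) $\liminf HD(z;F^\sigma)\ge HD^\circ(z;F)$ for every $z$.*

*(ii) $\limsup SS(x,y;F^\sigma)\le SS(x,y;F)$.*

*(iii) Suppose that $Y$ is bounded, that $F$ has finite support, and that no $N$ points of this support, repetitions allowed, have both $x$ and $y$ in their convex hull. Then the support of $F^\sigma$ has the latter property for small $\sigma$.*

**Proof.** If $\sigma_n\to0$ and the unit vectors $u_n$ converge to $u$, Fatou's lemma gives
$$\liminf Pr(u_n'(X+\sigma_nY-z)\ge0)\ge Pr(u'(X-z)>0).$$
Compactness of the sphere gives (i). The $N$-tuples whose hull contains $x$ and $y$ form a closed set, which gives (ii) and (iii). ■

### 3.1 Two examples

The applications in López and Romo (2010) are bivariate, and in that case the threshold can be found exactly.

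**Proposition 4** *If $F$ is absolutely continuous in $\mathbb{R}^2$ and $HD(x;F)+HD(y;F)>1/2$, then $SS(x,y;F)>0$. Moreover, $\alpha_2=1/4$.*

**Proof.** Write the points off the axis as $p(w,l,h)$ with $w=\pm1$. Both depths are positive, so both sides of the axis have positive mass. Let $A$ be the set of points $p(w,l,h)$ for which the points $p(-w,\tilde l,\tilde h)$ with $h+\tilde h<0$ have positive mass. Define $B$ in the same way with the condition $l+\tilde l>0$. By Lemma 2 and Fubini's theorem, it suffices to show that $F(A\cap B)>0$.

Let $h_0$ be the essential infimum of $h$ on the side $w=-1$. Then $A\cap\{w=1\}=\{w=1,\ h<-h_0\}$. If $h_0=-\infty$, this is a whole side of the axis. Otherwise it differs by a null set from $\{h+h_0w\le0\}$, a halfplane with $x$ on its boundary. In both cases its mass is at least $HD(x;F)$. The other side is treated alike, so $F(A)\ge2HD(x;F)$. Similarly $F(B)\ge2HD(y;F)$, and therefore $F(A)+F(B)>1$.

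For the lower bound, take the uniform distribution on the four points $(\pm2,\pm3)$. No three of them contain both $x$ and $y$ in their hull, and $HD^\circ\ge1/4$ at both points. Lemma 3 completes the proof. ■

The planar value is already exceeded in dimension three.

**Proposition 5** *For every $d\ge3$, $\alpha_d\ge1/3$.*

**Proof.** Take $3n$ independent uniform unit vectors $w_i\in\mathbb{R}^m$. Almost surely, any $m$ of them are linearly independent. Split them into three groups of size $n$ and assign to the groups the intervals $[-K,-1]$, $[-1,1]$ and $[1,K]$. Let $F$ be uniform on the resulting points.

For $(u,s)\ne0$ we have $Pr(u'w-s>0)+Pr(u'w+s>0)=1$. The first two groups have $h=-1$ and $h=1$, and the last two have $l=-1$ and $l=1$. By (2) and (3), given $\varepsilon>0$ we can fix $n$ and the $w_i$ so that $HD^\circ\ge1/3-\varepsilon$ at $x$ and $y$ for every $K>1$.

Suppose that $d+1=m+2$ of the points contain $x$ and $y$ in their hull. The cone of nonnegative linear dependences among their vectors $w_i$ is generated by its elements of minimal support, which have exactly $m+1$ positive coordinates. So $\lambda$ and $\mu$ in Lemma 2 may be chosen of this form. After normalization, they range over a finite set that does not depend on $K$. For large $K$, therefore, $\lambda$ vanishes on the third group and $\mu$ on the first.

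Since $\mu$ has only one zero coordinate, at most one of the $m+2$ points is in the first group. The inequality $\sum\lambda_ih_i\le0$ requires such a point, say the first, and gives $\lambda_1\ge\sum_{i>1}\lambda_i$. However,
$$\lambda_1=\Big\|\sum_{i>1}\lambda_iw_i\Big\|<\sum_{i>1}\lambda_i,$$
because the sum involves $m\ge2$ linearly independent unit vectors. This contradiction and Lemma 3 prove the claim. ■

## 4 PROPERTIES IN HIGH DIMENSION

### 4.1 Lower bound for the threshold

In the last example, the depth is large because consecutive intervals share their endpoints. We now use a longer chain of intervals, whose lengths grow like a tower of exponentials. A simplex containing $x$ and $y$ will then need a group of vertices whose weight is appreciable in one linear dependence and extremely small in another. In high dimension this is very unlikely.

Rapidly increasing scales were used for one-point simplicial depth in Boros and Füredi (1984) and Bukh, Matoušek and Nivasch (2010). The passage from Gaussian points to their random space of dependences is also known; see Frick, Newman and Pegden (2024). The next lemma is a net argument of the standard kind, in the spirit of Kashin (1977) and of the no-gaps delocalization of Rudelson and Vershynin (2016). We write $\lambda_A$ for the restriction of $\lambda$ to a set $A$ of coordinates.

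**Lemma 6** *Let $t\ge q\ge20$ and $1\le r\le N/(2t^6)$, and fix $A\subseteq\{1,\ldots,N\}$. The probability that a uniformly distributed $r$-dimensional subspace of $\mathbb{R}^N$ contains vectors $\lambda,\mu$ with*

$$\|\lambda\|_1=\|\mu\|_1=1,\qquad\|\lambda_A\|_1\ge1/t,\qquad\|\mu_A\|_1\le\exp(-t^8)$$

*is at most $3(6/q)^N$.*

**Proof.** Realize the subspace as the range of an $N\times r$ matrix $Z$ of independent standard normal entries. Its operator norm satisfies $Pr(\|Z\|>\sqrt N+\sqrt r+b)\le e^{-b^2/2}$ for $b\ge0$ (Davidson and Szarek (2001)). So the event $\Omega=\{\|Z\|\le q\sqrt N\}$ fails with probability at most $e^{-(q-2)^2N/2}\le(6/q)^N$.

Let $B$ be a set of $s\ge N/t^6$ coordinates and let $0<\tau\le1$. On $\Omega$, the function $u\mapsto\|(Zu)_B\|_1$ has Lipschitz constant at most $q\sqrt{sN}\le t^4s$. The unit sphere of $\mathbb{R}^r$ has a $(\tau/t^4)$-net with at most $(3t^4/\tau)^r$ points. At each point $u$ of the net, the volume of the $\ell_1$ ball gives
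$$Pr(\|(Zu)_B\|_1\le2\tau s)\le(2\pi)^{-s/2}\frac{(4\tau s)^s}{s!}\le(5\tau)^s.$$
Consequently,

$$Pr\big(\Omega\text{ holds and }\|(Zu)_B\|_1\le\tau s\text{ for some unit }u\big)\le(3t^4/\tau)^r(5\tau)^s.\tag{4}$$

For $B=\{1,\ldots,N\}$ and $\tau=1/q$, this is at most $(3t^5)^{N/(2t^6)}(5/q)^N\le(6/q)^N$. Thus, except with probability $2(6/q)^N$, the event $\Omega$ holds and
$$N/q\le\|Zu\|_1\le qN\quad\text{for all unit }u.$$

Assume this, suppose that $\lambda$ and $\mu$ exist, and let $s=|A|$. Then $1/t\le\|\lambda_A\|_1\le q^2\sqrt{s/N}$, so $s\ge N/t^6\ge2r$. The existence of $\mu$ gives a unit vector $u$ with $\|(Zu)_A\|_1\le qNe^{-t^8}\le\tau s$, where $\tau=t^7e^{-t^8}$. By (4), this has probability at most
$$(75t^4\tau)^{s/2}\le e^{-t^8s/4}\le e^{-t^2N/4}\le(6/q)^N.\quad\blacksquare$$

**Definition 7** *Given $k\ge3$, put $q=k^4$, $a_0=1$ and*
$$t_j=qa_{j-1},\qquad a_j=\exp(t_j^9),\qquad j=1,\ldots,k.$$
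*The distribution $G_k$ is the law of $p(w,l,h)$, where $w$ is standard normal in $\mathbb{R}^m$ and $[l,h]$ is chosen uniformly, independently of $w$, among the $2k$ intervals $[a_{j-1},a_j]$ and $[-a_j,-a_{j-1}]$.*

Geometrically, $G_k$ is a mixture of $2k$ flat normal clouds perpendicular to the axis. They shrink towards $y$ from above and towards $x$ from below. By (3), $G_k$ is centrally symmetric about the origin.

**Proposition 8** *(i) $HD^\circ(x;G_k)=HD^\circ(y;G_k)\ge\frac12-\frac1{4k}$.*

*(ii) If $1\le N-m\le N/(2t_k^6)$, the convex hull of $N$ independent points from $G_k$ contains both $x$ and $y$ with probability at most $6k(6/q)^N$.*

**Proof.** (i) An open halfspace with $x$ on its boundary has the form $\{u'w+sh>0\}$ with $(u,s)\ne0$. For $b\neq0$, let $g(b)=Pr(u'w+sb>0)$. Then $g(b)+g(-b)=1$, and $g(b)\ge1/2$ if $sb\ge0$. The values of $h$ are $\pm a_1,\ldots,\pm a_{k-1}$, $a_k$ and $-a_0$. So the halfspace has probability
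$$\frac{k-1+g(a_k)+g(-a_0)}{2k}\ge\frac12-\frac1{4k}.$$
Central symmetry gives the statement for $y$.

(ii) Condition on the intervals. Let $L_j$ and $R_j$ be the sets of indices with intervals $[-a_j,-a_{j-1}]$ and $[a_{j-1},a_j]$, respectively. The linear dependences among $w_1,\ldots,w_N$ form a uniformly distributed subspace of dimension $N-m$.

Suppose that the hull contains $x$ and $y$. Take $\lambda$ and $\mu$ from Lemma 2, each with sum 1, and write $\lambda(A)=\|\lambda_A\|_1$. The inequalities in that lemma read

$$U:=\sum_ja_{j-1}\lambda(L_j)\ge\sum_ja_j\lambda(R_j),\qquad V:=\sum_ja_{j-1}\mu(R_j)\ge\sum_ja_j\mu(L_j).$$

Since every $a_j\ge1$, both $U$ and $V$ are at least $1/2$. If $U\ge V$, choose $j$ with $a_{j-1}\lambda(L_j)\ge U/k$. Then

$$\lambda(L_j)\ge\frac1{2ka_{j-1}}\ge\frac1{t_j},\qquad \mu(L_j)\le\frac V{a_j}\le\frac U{a_j}\le\frac{ka_{j-1}}{a_j}\le\exp(-t_j^8).$$

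If $V\ge U$, the same holds for some $R_j$, with $\lambda$ and $\mu$ exchanged. It remains to apply Lemma 6, with $t=t_j$, to each of the $2k$ sets $L_j$ and $R_j$. ■

This probability is small enough for a sample to reproduce the depths without containing a single common simplex. We thus obtain the main result.

**Theorem 9** *For all sufficiently large $d$ there is a distribution $F$ in $\mathbb{R}^d$, centrally symmetric about the midpoint of $x$ and $y$ and with a compactly supported $C^\infty$ density, such that*

$$HD(x;F),\ HD(y;F)\ge\frac12-\frac{1+o(1)}{4\log^*d}\qquad\text{and}\qquad SS(x,y;F)=0.$$

*If central symmetry is not required, $F$ can be chosen so that no $d+\lfloor d/\log d\rfloor$ points of its support contain both $x$ and $y$ in their convex hull.*

**Proof.** Let $k=k(d)$ be the largest integer for which $t_k^{10}\le\log d$, where $t_k$ is computed with $q=k^4$. Since
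$$t_{j+1}^{10}=q^{10}\exp(10t_j^9)\le\exp(t_j^{10}),$$
we have $\log^*(t_k^{10})\le k-1+\log^*(k^{40})$. Using this bound for $k+1$ and the maximality of $k$, we get $\log^*d\le k+1+\log^*((k+1)^{40})$. Hence

$$k\ge(1-o(1))\log^*d.\tag{5}$$

For large $d$, Proposition 8(ii) applies to every $N$ between $d+1$ and $d+d/\log d$, because $t_k^6\le(\log d)^{3/5}$.

Put $N=d+\lfloor d/\log d\rfloor$ and $n=k^3d$, and draw $X_1,\ldots,X_n$ from $G_k$. We require three properties.

(a) The empirical distribution differs from $G_k$ by at most $2C_0k^{-3/2}$ on every halfspace. By (2), this has probability at least $1/2$.

(b) For no $N$ distinct indices and no choice of signs does $S[\pm X_{i_1},\ldots,\pm X_{i_N}]$ contain both $x$ and $y$. Since $G_k$ is centrally symmetric, this fails with probability at most
$$2^N\binom nN\,6k\,(6/q)^N\le6k\,(12e/k)^N\longrightarrow0.$$

(c) The point $y$ is not in the linear span of any $d-1$ of the $X_i$. This holds almost surely, because any $m$ of the $w_i$ are linearly independent.

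Fix a sample with the three properties. By (a) and Proposition 8(i), the uniform distributions on $\{X_i\}$ and on $\{\pm X_i\}$ both satisfy
$$HD^\circ\ge\frac12-\frac1{4k}-2C_0k^{-3/2}$$
at $x$ and at $y$. By (b), no $N$ points of the first set contain $x$ and $y$ in their hull.

Now suppose that at most $d+1$ points of $\{\pm X_i\}$ contain $x$ and $y$ in their hull. By (b), they include an opposite pair, so they involve at most $d$ indices. By (c), there are exactly $d$ indices, the corresponding $X_i$ form a basis, and all the coordinates of $y$ in that basis are nonzero. To represent both $y$ and $x=-y$ with nonnegative coefficients, both signs of every basis vector are needed. This takes $2d>d+1$ points, a contradiction.

Finally, apply Lemma 3 to both distributions, with $Y$ having a spherically symmetric, compactly supported $C^\infty$ density, and use (5). ■

**Remark 10** *By (1), both points in Theorem 9 have simplicial depth at least $(1/2-o(1))^d$, while the largest possible value is $2^{-d}$.*

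### 4.2 Upper bound for the threshold

In each fixed dimension the threshold remains below 1/2.

**Theorem 11** *If $F$ is absolutely continuous and $x$ and $y$ have halfspace depth at least $1/2-\eta$, with $0\le\eta\le1/2$, then $SS(x,y;F)\ge2^{-d}(1-7d^2\eta)$. Consequently,*

$$\frac12-\frac{1+o(1)}{4\log^*d}\le\alpha_d\le\frac12-\frac1{7d^2}.$$

**Proof.** Let $T=S[X_1,\ldots,X_d]$. For $z\in\{x,y\}$, let $A_z$ and $B_z$ be the events that $T$ meets the axis above and below $z$, respectively. Almost surely $T$ meets the axis in at most one point, different from $x$ and $y$. Hence

$$2Pr(T\cap[x,y]\ne\emptyset)=Pr(A_x)-Pr(B_x)+Pr(B_y)-Pr(A_y).\tag{6}$$

Fix a plane $\Pi$ containing the axis. Almost surely, $T\cap\Pi$ is empty or is a segment that is not collinear with $z$. In the second case its endpoints lie off the axis, in the relative interiors of the only two facets of $T$ that meet $\Pi$.

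For an endpoint $b$, with other endpoint $\tilde b$, let $s(b)$ be $1$ or $-1$ according as $b$ is to the right or to the left of the axis in $\Pi$. Let $\omega(b)$ be the sign of $\det(b-z,\tilde b-z)$. Checking the possible positions of the segment gives
$$I(A_z)-I(B_z)=\frac12\sum_{b\text{ endpoint}}s(b)\,\omega(b).$$

Condition on $X_1,\ldots,X_{d-1}$, and suppose that their hull meets $\Pi$ at $b$. Let $H$ be the hyperplane through these points and $z$. The endpoint $\tilde b$ lies strictly on the same side of $H$ as $X_d$, and $H\cap\Pi$ is the line through $z$ and $b$. So the two values of $\omega(b)$ correspond to the two sides of $H$, and its conditional mean is at most $2\eta$ in absolute value.

A given facet of $T$ meets $\Pi$ with probability at most $2^{2-d}$. This is trivial for $d=2$, and otherwise follows from the upper bound in (1) after projecting along $\Pi$. Summing over the $d$ facets,
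$$|Pr(A_z)-Pr(B_z)|\le4d\eta\,2^{-d}.$$
By (6), the same bound holds for $Pr(T\cap[x,y]\ne\emptyset)$.

If a simplex contains $x$ but not $y$, one of its $d+1$ facets meets $[x,y]$. Therefore, by (1),
$$SS(x,y;F)\ge2^{-d}\left[(1-2\eta)^d-4d(d+1)\eta\right]\ge2^{-d}(1-7d^2\eta).$$
This gives the upper bound for $\alpha_d$. The lower bound is Theorem 9. ■

## 5 APPLICATION TO CLUSTERING

The clustering procedure of López and Romo (2010) takes the dissimilarity $\delta$ as its input. For the distribution of Theorem 9, $\delta(x,y;F)=\infty$. Yet every point of $[x,y]$ satisfies the depth bound of that theorem, because halfspace depth regions are convex.

It follows that $\delta$ obeys no triangle inequality on this central segment, even up to a constant factor. Otherwise, finiteness of $\delta$ would be an equivalence relation on the segment. Its classes would be open, by the continuity of the similarity (Theorem 6 in López and Romo (2010)), so there would be only one class.

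An everywhere positive density makes $\delta$ finite, and then the question is how large it can be. By (1), the natural order for deep points is $d$. We determine when this order is guaranteed for *axially symmetric* distributions, that is, those invariant under all orthogonal maps that fix the axis pointwise.

An absolutely continuous distribution of this kind is the law of $p(\Theta,l,h)$, where $\Theta$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb{R}^m$ and independent of $(l,h)$. Put $\phi(a)=e^{2a}$ for $1\le a<d$, and $\phi(d)=\infty$.

### 5.1 A sufficient condition

**Lemma 12** *For every $C\ge1$ there are $\kappa>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $F$ be the law of $p(\Theta,l,h)$ as above. Suppose that, for some $B>0$ and $a,\tilde a\in[1,d]$,*

*(i) $Pr(l\ge-CB,\ h\le C)\ge1/C$,*

*(ii) $Pr(l\ge aB,\ h\le C\phi(a))\ge e^{-a}/C$,*

*(iii) $Pr(l\ge-CB\phi(\tilde a),\ h\le-\tilde a)\ge e^{-\tilde a}/C$.*

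*Then $SS(x,y;F)\ge\kappa^d$.*

**Proof.** Let $N=d+1$. Split the indices $1,\ldots,N$ into sets $I_0,I_+,I_-$ with $|I_+|=\lceil d/(3a)\rceil$ and $|I_-|=\lceil d/(3\tilde a)\rceil$. Then $a|I_+|$ and $\tilde a|I_-|$ lie in $[d/3,2d]$, and $|I_0|\ge d/3-1$. With probability at least $C^{-N}e^{-4d}$, the intervals indexed by $I_0$, $I_+$ and $I_-$ satisfy the conditions in (i), (ii) and (iii), respectively.

Generate the directions as $\Theta_i=w_i/\rho_i$, where the $w_i$ are the columns of an $m\times N$ standard normal matrix $W$ and $\rho_i=\|w_i\|/\sqrt m$. Put $\varepsilon=1/(100C)$. Call a two-dimensional subspace of $\mathbb{R}^N$ *good* if its orthogonal projection matrix $M$ has all $M_{ii}\le1/2$, and it has a basis $\xi,\zeta$ with

$$(\xi_i,\zeta_i)\in\begin{cases}[\varepsilon,2\varepsilon]\times[\varepsilon,2\varepsilon],&i\in I_0,\\ [0,\varepsilon e^{-2a}]\times[1,2],&i\in I_+,\\ [1,2]\times[0,\varepsilon e^{-2\tilde a}],&i\in I_-.\end{cases}\tag{7}$$

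The kernel of $W$ is distributed as the span of two independent standard normal vectors $\xi,\zeta$. The normal density exceeds $1/20$ on $[0,2]$, so (7) has probability at least $(\varepsilon/20)^{2N}e^{-8d}$.

Given (7), the rows of $Z=(\xi,\zeta)$ are bounded, and those indexed by $I_0$ are independent with a common density depending only on $\varepsilon$. By the law of large numbers, the least eigenvalue of $Z'Z$ tends to infinity in probability. So the largest diagonal entry of $M=Z(Z'Z)^{-1}Z'$ tends to zero in probability. For large $d$, therefore, $\ker W$ is good with probability at least $\frac12(\varepsilon/20)^{2N}e^{-8d}$.

In the polar decomposition $W=(WW')^{1/2}Q$, the matrix $Q$ is independent of the Wishart matrix $WW'$, and $I-Q'Q$ is the projection $M$ onto $\ker W$. Given $Q$, each $\|w_i\|^2$ is thus distributed as $(1-M_{ii})\chi^2_N$. By the exponential tail bounds for $\chi^2_N$, given a good kernel, all the $\rho_i$ lie in $[1/2,2]$ with probability at least $1/2$ for large $d$.

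Since $W$ is independent of the intervals, all these events occur together with probability at least $\kappa^d$, where $\kappa>0$ depends only on $C$. Assume that they do, and put
$$\lambda=\xi-\beta\zeta,\qquad \beta=\min_{i\in I_+}\xi_i/\zeta_i\le\varepsilon.$$
Then $0\le\lambda_i\le\xi_i$ for all $i$, and $\lambda_i\ge1/2$ on $I_-$. If $a=d$, the set $I_+$ has one element and $\lambda$ vanishes there. In every case $\lambda_i\rho_ih_i\le4C\varepsilon$ for $i\notin I_-$. Hence

$$\sum_i\lambda_i\rho_i\Theta_i=0,\qquad\sum_i\lambda_i\rho_ih_i\le-\frac{\tilde a|I_-|}4+4C\varepsilon N\le-\frac d{12}+\frac N{25}<0.$$

Exchanging $\xi$ with $\zeta$, $I_+$ with $I_-$, and $h$ with $-l/B$ gives a nonzero $\mu\ge0$ with $\sum\mu_i\rho_i\Theta_i=0$ and $\sum\mu_i\rho_il_i>0$. By Lemma 2, the simplex contains $x$ and $y$. ■

### 5.2 The sharp threshold

**Theorem 13** *For $c>0$, let $\Delta_d(c)$ be the supremum of $\delta(x,y;F)/d$ over all absolutely continuous, axially symmetric $F$ in $\mathbb{R}^d$ with*

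$$HD(x;F),\ HD(y;F)\ge\frac12-\frac c{\log^*d}.$$

*(i) If $c>1/4$, then $\Delta_d(c)\to\infty$, even if only smooth, everywhere positive densities are allowed.*

*(ii) If $c<1/4$, then $\limsup_{d\to\infty}\Delta_d(c)<\infty$.*

**Proof.** (i) Take $G_k$ with $k=k(d)$ as in the proof of Theorem 9, and add a small multiple of an independent standard normal vector. The resulting $F$ is axially symmetric. By Proposition 8, Lemma 3 and (5), for large $d$ it satisfies the depth condition and $SS(x,y;F)\le7k(6/q)^{d+1}$. Both simplicial depths are at least $3^{-d}$ by (1). Hence $\delta(x,y;F)/d\ge\log(k^4/18)\to\infty$.

(ii) Since $\delta\le-\log SS$, it suffices to verify the hypotheses of Lemma 12 with $C$ depending only on $c$. Choose $\gamma\in(0,1/12)$ with $4c/(1-\gamma)<1-12\gamma$, and put

$$\Lambda=\frac4\gamma,\qquad D=\Lambda^2,\qquad C=\frac{D^3}\gamma,\qquad\eta=\frac c{\log^*d},\qquad\bar\eta=\frac{4\eta}{1-\gamma}.$$

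Throughout, $d$ is large in terms of $c$. Multiplying $(l,h)$ by a positive constant amounts to a linear map fixing $x$ and $y$. As $\max(|l|,|h|)$ has a continuous law, we may therefore assume that

$$Pr(\max(|l|,|h|)\le D)=\gamma.\tag{8}$$

Call $[l,h]$ *positive* if $l>0$, *negative* if $h<0$, and *signed* in either case. For a signed interval, let $u<v$ be the absolute values of its endpoints.

*Step 1: consequences of the depth condition.* Let $\Psi$ be the distribution function of one coordinate of $\Theta$. This coordinate is symmetric, with variance 1 and density at most 1. So $\Psi(1/\Lambda)\le1/2+1/\Lambda$ and $\Psi(\Lambda)\ge1-1/\Lambda$. By (3), for $r>0$ each of the numbers
$$Pr(h>0),\qquad Pr(l>0),\qquad E\Psi(h/r),\qquad E\Psi(l/r)$$
is the probability of a halfspace with $x$ or $y$ on its boundary. Each is therefore within $\eta$ of $1/2$. In particular, each sign has probability at least $1/2-\eta$.

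We claim that, for every $b>0$,

$$Pr(\text{signed},\ u\le b,\ v\ge Db)\le\bar\eta,\tag{9}$$

$$Pr(\text{positive},\ u\le b)\le2Pr(\text{negative},\ u\le Db)+\gamma+12\eta.\tag{10}$$

Take $r=\Lambda b$. The nonnegative variable $\Psi(h/r)-\Psi(l/r)$ has mean at most $2\eta$. On the event in (9) it is at least $1/2-2/\Lambda=(1-\gamma)/2$, which proves (9). Next,

$$\tfrac14Pr(0<l\le b)\le E[1-\Psi(l/r);\,l>0]\le2\eta+E[\Psi(l/r);\,l\le0]\le2\eta+\tfrac12Pr(-Db\le l\le0)+\tfrac1\Lambda.$$

An interval with $-Db\le l\le0$ is either negative with $u\le Db$, or not signed. The latter has probability at most $2\eta$, and (10) follows.

*Step 2: short intervals.* Let $b_0=1$ and $b_{j+1}=De^{b_j}$, so that $b_{j+1}\ge Db_j^2$. Let $J$ be the first index with $b_J\ge d$. Then $J\le\log^*d$.

A signed interval *crosses* the index $j\ge0$ if $u\le b_j^2$ and $v\ge Db_j^2$. By (9), each index is crossed with probability at most $\bar\eta$. The indices crossed by an interval are consecutive, and if there are any, the first is the least $j$ with $u\le b_j^2$.

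Call a signed interval *short* if $v>D$ and it crosses none of $0,\ldots,J$. By (8) and the choice of $\gamma$,

$$Pr(\text{short})\ge1-2\eta-\gamma-(J+1)\bar\eta\ge10\gamma.$$

A short interval has $u>1$. Its *class* is the largest $j\le J$ with $u>b_j^2$. If $j<J$, it does not cross $j+1$, so $v<Db_{j+1}^2=D^3e^{2b_j}$. Thus a short interval of any class $j$ satisfies

$$u\ge ab_j,\qquad v\le D^3\phi(a),\qquad\text{where }a=\min(b_j,d).\tag{11}$$

Moreover, in any family of short intervals with probability at least $\gamma$, some class $j$ has probability at least $\gamma2^{-j-1}$. This is at least $\gamma e^{-a}$, because $j+1\le a$.

Suppose that the short intervals of each sign have probability at least $\gamma$. Choose such a class for each sign. By (8) and (11), Lemma 12 applies with $B=1$.

*Step 3: the remaining case.* By the reflection exchanging $x$ and $y$, we may now assume that the negative short intervals have probability less than $\gamma$. The positive ones then have probability at least $9\gamma$.

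Let $\mathcal N_i$ be the family of negative intervals that cross at least one index and cross only indices in $\{1,\ldots,i-2\}$. Then $\mathcal N_2$ is empty and $Pr(\mathcal N_{i+1})\le Pr(\mathcal N_i)+\bar\eta$. A negative interval outside $\mathcal N_J$ has $v\le D$, or is short, or crosses one of $0$, $J-1$, $J$. Hence
$$Pr(\mathcal N_J)\ge\tfrac12-\eta-2\gamma-3\bar\eta\ge\gamma.$$
So there is $i\le J$ with $\gamma\le Pr(\mathcal N_i)\le\gamma+\bar\eta$. The intervals of $\mathcal N_i$ satisfy $u>1$ and $v<Db_{i-1}^2\le b_i$. Conditions (i) and (iii) of Lemma 12 therefore hold with $B=b_i$ and $\tilde a=1$.

A negative interval outside $\mathcal N_i$ with $u\le b_{i+1}^2$ has $v\le D$, or is short, or crosses one of $0$, $i-1$, $i$, $i+1$. Hence
$$Pr(\text{negative},\ u\le b_{i+1}^2)\le3\gamma+5\bar\eta.$$
By (10) with $b=b_i^2$,
$$Pr(\text{positive},\ u\le b_i^2)\le7\gamma+10\bar\eta+12\eta\le8\gamma.$$
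The positive short intervals of class at least $i$ thus have probability at least $\gamma$. Choose a class $j\ge i$ among them as in Step 2. Since $b_j\ge B$, (11) gives condition (ii) of Lemma 12. ■

## 6 CONCLUSION

Depth bounds simplicial similarity from above, but in high dimension it gives very little control from below. For absolutely continuous distributions, the halfspace depth that must be exceeded to ensure positive similarity is 1/4 in the plane, is at least 1/3 from dimension three on, and tends to the maximal value 1/2. Smoothness and central symmetry do not change this limit. Under axial symmetry, the worst-case dissimilarity ceases to be of order $d$ at a deficit of depth asymptotic to $1/(4\log^*d)$.

The exact rate at which $\alpha_d$ tends to 1/2 is not settled here. The bounds in Theorem 11 are far apart, and Theorem 13 does not close the gap, since it concerns the size of $\delta$ in a restricted class. It does suggest asking whether $1/2-\alpha_d$ is itself asymptotic to $1/(4\log^*d)$. We also do not know whether $\alpha_3=1/3$.
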